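# The Temperature Matters: When Can Label Noise Be Removed from a Supervised Contrastive Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are noisy and the noise rates are known, a supervised contrastive loss can be reweighted so that its expectation equals the clean loss. One such correction has been reported to be very unstable. We ask whether the fault lies with that formula or with exact de-noising itself. We identify the minimum-variance exact correction for any number of classes, and we compute, for every embedding, the exponential growth rate of its variance in the number of negatives $n$. For two classes with symmetric noise, class collapse has the worst rate, and there is a sharp critical temperature. Above it, the variance is $O(1/n)$ for all embeddings. Below it, every exact correction has exponential variance at collapse. Gradients have the same threshold. We then give two ways around the obstruction. Truncation restores variance $O(1/n)$ with exponentially small bias, and its exponent is optimal up to a constant factor for moderate noise and low temperature. Randomizing the batch size restores variance $O(1/n)$ with no bias and a vanishing increase in expected batch size.

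## 1 Introduction

Supervised contrastive learning uses labels to decide which points are positives and which are negatives (Khosla et al., 2020). If a cat is labeled "dog," it becomes a negative for every other cat. For a loss that sees one example at a time, known noise can be inverted at a constant cost in variance (Natarajan et al., 2013). A contrastive loss puts $n$ negatives inside one logarithm, so the noise must be inverted $n$ times at once.

*The Details Matter* (Anonymous; henceforth DM) attempts this for its loss $L_{attract}$. Its Lemma 7 states, without proof, a correction for two classes that is designed to be unbiased. Its Observation 4 reports that the correction is very unstable, and points to the combinatorial weights. This suggests a question: **can any exact correction of this loss be stable?**

In Section 3, we reduce the question to a single estimator, $\hat L_{dn}$, which has the least variance among exact corrections at every embedding.

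In Section 4, we analyze that variance.

- **Every embedding.** We give its exact exponential rate for any number of classes and any positive, invertible noise matrix (Theorem 1).
- **The worst embedding.** In DM's binary setting, class collapse maximizes the rate. This gives a critical temperature that separates variance $O(1/n)$ from variance $e^{\Omega(n)}$ (Theorem 2).
- **Below the critical temperature.** We bound the bias needed for stability from both sides, and show that a random batch size removes the need for bias (Theorem 3).

Section 5 works out examples, and Section 6 discusses related work. Proofs are in the appendix.

## 2 Background

We describe the noise model (Section 2.1) and the loss to be recovered (Section 2.2).

### 2.1 Data Setup

There are $K\ge2$ balanced classes. Let $P_c$ be the law of the embedding $f(x)\in\mathbb S^{d-1}$, $d\ge 2$, given true class $c$. Let $P_c^-$ be the average of the other $K-1$ laws. As in DM, the encoder is unrestricted, so $P=(P_1,\dots,P_K)$ is arbitrary.

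Points with noisy label $j$ have law $Q_j=\sum_cT_{jc}P_c$. The matrix $T$ is known and invertible, its entries are positive, and its rows sum to one. Let $r_c$ be row $c$ of $T^{-1}$, and let $w_c$ be the average of the other rows. Then
$$P_c=\sum_j r_{cj}Q_j,\qquad P_c^-=\sum_jw_{cj}Q_j,$$
and each of these coefficient vectors sums to one.

A *batch* contains $N\ge n+2$ independent points from each $Q_j$. We let $n\to\infty$ with $N/n\to\lambda\in[1,\infty)$, keeping $T$ and the temperature $\tau$ fixed. Implicit constants may depend on these fixed parameters.

The *binary symmetric model* has $K=2$ and flips each label with probability $\eta\in(0,\frac12)$. In this model, *class collapse* means that $P_1$ and $P_2$ are antipodal point masses.

### 2.2 Supervised Contrastive Loss

Put $D=e^{2/\tau}-1$ and $s(u,v)=\exp((1+u^\top v)/\tau)\in[1,1+D]$. DM's population loss $L_{attract}$ is
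$$L_n(P)=\frac1K\sum_c\mathbb E\,\ell(u,u^+,v_1,\dots,v_n),\qquad \ell=\log\Big(1+\frac{\sum_i s(u,v_i)}{s(u,u^+)}\Big),\tag{1}$$
where $u,u^+\sim P_c$ and $v_i\sim P_c^-$ are independent.

A *de-noiser* is an integrable function of the batch and an independent random seed. It is *exact* if its mean is $L_n(P)$ for every $P$. DM's proposal uses an anchor, $n+1$ noisy positives and $n+1$ noisy negatives, so it fits in a batch with $N=n+2$.

## 3 Method

We first show that one exact de-noiser dominates all others (Section 3.1), and then put it in a tractable form (Section 3.2).

### 3.1 Theoretical Motivation

For a word $b\in[K]^{n+2}$, let $\bar\ell_b$ be the average of $\ell$ over all tuples of distinct batch members whose noisy labels spell $b$. Define
$$\hat L_{dn}=U[\ell]:=\frac1K\sum_c\sum_b r_{cb_1}r_{cb_2}w_{cb_3}\cdots w_{cb_{n+2}}\,\bar\ell_b.\tag{2}$$

**Lemma 1.** *$\hat L_{dn}$ is exact. Averaging any exact de-noiser over its seed and over permutations within each noisy label gives $\hat L_{dn}$. Hence $\hat L_{dn}$ has the least variance among exact de-noisers at every $P$.*

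This is the classical argument of Halmos (1946), adapted to mixtures. It means that a lower bound for $\hat L_{dn}$ is a lower bound for every exact correction.

### 3.2 The De-noised Loss as an Integral

Let $z_{u,t}(v)=e^{-ts(u,v)}$ and $m_c(u,t)=\int z_{u,t}\,dP_c^-$. Frullani's formula turns the sum over negatives into a product:
$$\ell=\int_0^\infty z_{u,t}(u^+)\Big(1-\prod_{i=1}^nz_{u,t}(v_i)\Big)\frac{dt}t.\tag{3}$$
The main task is therefore to estimate $m_c(u,t)^n$. Weighting the negatives as in (2) gives the unbiased estimate
$$Z_c(u,t)=n!\,[y^n]\prod_{j=1}^K\sum_{k=0}^n\frac{(w_{cj}y)^k\,e_{jk}}{(N)_k}.\tag{4}$$
Here $[y^n]$ extracts a coefficient, $(N)_k$ is a falling factorial, and $e_{jk}$ is the $k$th elementary symmetric polynomial of the values of $z_{u,t}$ on label $j$. Evaluating (4) takes $O(KNn)$ arithmetic operations.

## 4 Theoretical Analysis

**Existing Analysis.** Chuang et al. (2020) and DM write exact corrections as signed sums with large coefficients. In (2), the absolute weights in the binary symmetric model have exponentially large total mass at every temperature. This does not determine the variance, because the terms can cancel. We now measure the cancellation.

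For $a=(a_0,\dots,a_K)$ with $a_0>0$ and $a_j\ge0$, define
$$R_\lambda(a)=\max_x\ e^{\Phi_\lambda(x)}\prod_{j=0}^Ka_j^{x_j},\qquad \Phi_\lambda(x)=-2\sum_{j=0}^Kx_j\log x_j-\lambda\sum_{j=1}^Kh(x_j/\lambda).$$
The maximum is over probability vectors, $h$ is binary entropy in nats, and $0^0=1$. Set
$$a(c,u,t)=\Big(m_c(u,t)^2,\ \big(w_{cj}^2\operatorname{Var}_{Q_j}z_{u,t}\big)_{j=1}^K\Big),\qquad \Gamma_c(u,t)=R_\lambda(a(c,u,t)).$$
Note that $\Gamma_c(u,0)=1$. Let $\mathcal U$ be the union of the supports of the $P_c$.

**Theorem 1.** *For every $P$,*
$$\lim_{n\to\infty}\big(1+\operatorname{Var}_P\hat L_{dn}\big)^{1/n}=\sup_{c\in[K],\ u\in\mathcal U,\ t\ge0}\Gamma_c(u,t).$$
*If $\Gamma_c(u,t)<1$ for all $c$, all $u\in\mathcal U$ and all $t>0$, then $\operatorname{Var}_P\hat L_{dn}=O(1/n)$.*

The proof is in Appendix C.2. Its main step shows that cancellation between classes, anchors and values of $t$ cannot change the exponential rate.

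### 4.1 Class Collapse and the Critical Temperature

In the binary symmetric model, put
$$w_+=\frac{1-\eta}{1-2\eta},\quad w_-=\frac{\eta}{1-2\eta},\quad V_\pm=\eta(1-\eta)w_\pm^2,\quad V=V_++V_-.$$
Define
$$\psi(y)=\log R_\lambda\big(1,\,V_+(1-e^{-y})^2,\,V_-(1-e^{-y})^2\big),\qquad \Lambda=\sup_{y>0}\frac{\psi(y)}{2y},\qquad \tau_\star=\frac2{\log(1+1/\Lambda)}.$$

**Theorem 2.** *In the binary symmetric model, $0<\tau_\star<\infty$ and the following hold.*

1. *Every $P$ satisfies $\Gamma_c(u,t)\le e^{\psi(tD)-2t}$. Equality holds at class collapse when $u$ is the embedding of class $c$.*
2. *If $\tau>\tau_\star$, then $\sup_P\operatorname{Var}_P\hat L_{dn}=O(1/n)$.*
3. *If $\tau<\tau_\star$, the least variance of an exact de-noiser at class collapse is $e^{nE+o(n)}$, where $E=\sup_{y>0}(\psi(y)-2y/D)>0$.*
4. *With $C_\star=\max_{y>0}(1-e^{-y})^2/(2y)=0.2036\ldots$,*
$$\Big(1-\frac{2V}\lambda\Big)\frac{C_\star V}\lambda\le\Lambda\le\frac{C_\star V}\lambda.$$

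Supervised contrastive training favors collapsed embeddings (Graf et al., 2021), so part 1 has an unwelcome reading:

> *The geometry that the clean loss favors is the one where exact de-noising is least stable.*

### 4.2 Implications

**Theoretical Implications.** By part 4, as $\tau\to0$ the critical batch ratio is
$$\lambda\sim C_\star V e^{2/\tau}.$$

Estimating the gradient directly does not help. Suppose each point comes with a tangent vector $\dot u$, with $\|\dot u\|\le1$, which is the derivative of its embedding in an encoder parameter. Call a gradient estimator *exact* if its mean is the corresponding derivative of $L_n$ for all class-conditional laws of $(u,\dot u)$.

**Proposition 1.** *Consider the binary symmetric model. If $\tau>\tau_\star$, there is an exact gradient estimator with variance $O(1/n)$ uniformly. If $\tau<\tau_\star$, there are two-point embeddings arbitrarily close to collapse, with tangent vectors, at which every exact gradient estimator has variance $e^{\Omega(n)}$.*

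**Practical Implications.** The unstable values of $t$ contribute very little to the mean of (3), which suggests removing them. Let
$$\bar t=\frac{\lambda}{VD^2},\qquad \ell_{tail}=\int_{\bar t}^\infty z_{u,t}(u^+)\prod_iz_{u,t}(v_i)\frac{dt}t,\qquad \hat L_{cut}=U[\ell+\ell_{tail}].$$

**Theorem 3.** *In the binary symmetric model, the following hold for large $n$.*

1. *At every temperature, $\hat L_{cut}$ has variance $O(1/n)$ and bias at most $e^{-n\bar t}$, uniformly in $P$.*
2. *Suppose $\eta\le\frac14$ and $VD\ge200\lambda$. Every sequence of de-noisers with variance at most $e^{o(n)}$ at a fixed collapsed embedding has worst-case absolute bias at least $e^{-100n\bar t}$.*
3. *At every temperature, there is an exactly unbiased estimator with variance $O(1/n)$, uniformly in $P$, that uses a random number of points per label with mean $N+o(1)$.*

The obstruction in Theorem 2 thus comes from requiring both zero bias and a fixed batch size.

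## 5 Examples

These examples are evaluations of our bounds. We ran no experiments.

**Two classes, 20% noise.** Here $V\approx0.302$. For DM's batch ratio $\lambda=1$, Theorem 2 gives $0.53<\tau_\star<0.71$. DM's most common temperature, $\tau=0.5$, is below this range. Taking $y=3$ and using $R_1(a)\ge a_0+a_1$, every exact de-noiser has variance at least $1.12^n$ at collapse for large $n$. At $\tau=0.1$, the critical batch ratio is about $3\times10^7$.

**Ten classes, 20% symmetric noise.** Let the classes collapse to a regular simplex, and take $\lambda=1$. The two possible scores have ratio $1+D'=e^{10/(9\tau)}$. If $u$ is the vertex of class $c'$, the role of $V$ is played by $\sum_jw_{cj}^2T_{jc'}(1-T_{jc'})$. This is about $0.0027$ for $c'=c$ and $0.0044$ otherwise. Theorem 1 and the bounds (6) and (13) below give variance $O(1/n)$ for $\tau\ge0.16$ and exponential variance for $\tau\le0.14$. This batch has about $10n$ points, so the example is not a model of DM's CIFAR10 runs.

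## 6 Related Work and Discussion

Within **contrastive learning**, the closest works are DM and Chuang et al. (2020). The latter give an exact inclusion–exclusion correction for false negatives and set it aside because of its cost. They then bound the bias of a plug-in estimate of the limiting loss at an inverse-square-root rate. Neither paper proves a variance bound for exact correction. Chuang et al. (2022) and Cui et al. (2025) obtain robustness by changing the objective. In Cui et al., negatives come from the marginal distribution and are unaffected by label noise, so our obstruction does not arise. Chen et al. (2022) and Lee et al. (2025) study how to prevent collapse with clean labels.

Our **estimator** combines noise inversion (Natarajan et al., 2013) with the U-statistics of Halmos (1946) and Hoeffding (1948). Minsker (2022) studies U-statistics of growing order. Merhav and Sason (2020) use the integral representation of the logarithm to handle logarithms of sums. What is new here is the exact variance rate, the extremality of collapse, and the resulting threshold.

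Our **remedies** follow known patterns. Orlitsky et al. (2016) stabilize the Good–Toulmin estimator by smoothing its tail. Our bias lower bound uses a likelihood-ratio inequality in the spirit of Brown and Low (1996). Restoring unbiasedness through a rarely evaluated correction is the idea of McLeish (2011) and Rhee and Glynn (2015).

## 7 Conclusion

Exact de-noising of a supervised contrastive loss can be stable, but in the binary model it is uniformly stable above an explicit temperature and exponentially unstable below it. Our results are asymptotic in $n$, and the constants in $O(1/n)$ can be large at low temperature. At $\tau=\tau_\star$ we show only that the variance is subexponential. We do not identify the worst embedding for $K\ge3$.

---

Appendix A gives definitions, Appendix B gives supporting lemmas, and Appendix C proves the results in the main text. Lemmas 1–3 hold, with the same proofs, for any bounded kernel on any sample space in place of $\ell$, provided the kernel is symmetric in the negatives.

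## A Definitions

**Definition 1 (Arrays).** An array of order $l\le N$ is a family $F=(F_b)_{b\in[K]^l}$ of bounded functions of $l$ points. We also view it as one function with values in $(\mathbb R^K)^{\otimes l}$. Let $F_b^\circ$ be $F_b$ centered in its $i$th variable under $Q_{b_i}$, for every $i$. The *type* of $b$ is its vector of letter counts $(k_j)$, and $(N)_b=\prod_j(N)_{k_j}$. Define the Hilbert seminorm
$$\|F\|^2=\sum_b\frac{\int (F_b^\circ)^2\,dQ_{b_1}\cdots dQ_{b_l}}{l!\,(N)_b}.$$

**Definition 2 (Derivative arrays).** Regard (1) as a polynomial in $Q$. Its $l$th derivative is the following array $H^l$. Choose a class $c$ and assign the $l$ variables, or *slots*, to distinct arguments of $\ell$. Integrate out the remaining arguments. Attach the vector $r_c$ to a slot assigned to the anchor or the positive, and $w_c$ to a slot assigned to a negative. Sum over assignments and average over $c$. Then
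$$H^l=\sum_c\ \sum_{I\subset[l],\,|I|\le2}H^l_{c,I},$$
where $H^l_{c,I}$ collects the assignments for class $c$ in which $I$ is the set of slots assigned to the anchor or the positive.

**Definition 3 (Moment polynomial).** Summing over $k_0+\dots+k_K=n$, and writing $l=n-k_0$, let
$$M_{n,N}(a)=\sum_k\binom{n}{k_0,\dots,k_K}\frac{(n)_l}{\prod_{j\ge1}(N)_{k_j}}\prod_{j\ge0}a_j^{k_j}.$$

The coefficient of $a^k$ equals $\binom{n}{k_0,\dots,k_K}^2/\prod_{j\ge1}\binom N{k_j}$. By Stirling's formula, this is $e^{n\Phi_\lambda(k/n)+o(n)}$ uniformly in $k$. There are polynomially many terms, so
$$M_{n,N}(a)^{1/n}\to R_\lambda(a),\qquad M_{n,N}(a)\le e^{o(n)}R_\lambda(a)^n\ \text{ uniformly in }a.\tag{5}$$
For $N\ge n$, we have $(n)_l/\prod_j(N)_{k_j}\le(n)_l/(N)_l\le(n/N)^l$. Hence
$$M_{n,N}(a)\le\Big(a_0+\frac nN\sum_{j\ge1}a_j\Big)^n,\qquad R_\lambda(a)\le a_0+\frac1\lambda\sum_{j\ge1}a_j.\tag{6}$$
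The function $R_\lambda$ is homogeneous of degree one. It is upper semicontinuous, being the maximum of a jointly upper semicontinuous function over a compact set.

## B Additional Theoretical Results

### B.1 The Variance Formula

The next lemma is Hoeffding's decomposition in our notation.

**Lemma 2.** *$\operatorname{Var}\hat L_{dn}=\sum_{l=1}^{n+2}\|H^l\|^2$, and $\mathbb E\,Z_c(u,t)^2=M_{n,N}(a(c,u,t))$.*

*Proof.* Fix $P$, with noisy laws $Q$. Consider the statistic
$$L_n(P)+\sum_{l\ge1}\frac1{l!}\sum_b\operatorname{avg}_b (H^l_b)^\circ,$$
where $\operatorname{avg}_b$ averages over distinct batch members with labels $b$. Under any other noisy laws $Q'$, the mean of $(H_b^l)^\circ$ is $\int H^l_b\,d\bigotimes_i(Q'_{b_i}-Q_{b_i})$. By Taylor's formula the statistic is exact. It is symmetric within labels, so it equals $\hat L_{dn}$ by Lemma 1.

Centered terms involving different sets of batch members are orthogonal. The $l!/\prod k_j!$ words of type $k$ all give the same average, which runs over $\prod\binom N{k_j}$ sets. Their total contribution to the variance is
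$$\frac{\int((H_b^l)^\circ)^2}{\prod_jk_j!\,(N)_{k_j}},$$
which is also their contribution to $\|H^l\|^2$.

The same computation applies to $Z_c$ and the polynomial $m_c^n$. Its $l$th derivative array is $(n)_l\,m_c^{n-l}(w_cz_{u,t})^{\otimes l}$. The squared seminorm of this array is the sum of the terms of $M_{n,N}(a(c,u,t))$ with $k_0=n-l$. The term with $k_0=n$ is the squared mean. ∎

### B.2 Isolating One Term

**Lemma 3.** *There is $C=C(T)$ such that, for $3K\le l\le n+2$ and every $c$,*
$$\|H^l_{c,\emptyset}\|,\ \|H^l_{c,\{1\}}\|\le N^C\|H^l\|.$$

*Proof.* Let $\epsilon=\min T_{jc}$. Then $Q_j\ge\epsilon Q_{j'}$ for all $j,j'$. Since variance is a minimum over centers, $\operatorname{Var}_{Q_{j'}}\le\epsilon^{-1}\operatorname{Var}_{Q_j}$. Changing one letter of $b$ changes $(N)_b$ by a factor of at most $N$. Therefore, applying a fixed $K\times K$ matrix in one slot increases the seminorm by a factor of at most $O(\sqrt N)$.

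The vectors $r_1,\dots,r_K$ form a basis. For each $c'\ne c$, let $A_{c'}$ send $r_{c'}$ to $(K-1)w_c$ and the other basis vectors to zero. Then
$$A_{c'}w_c=w_c,\qquad A_{c'}w_{c'}=A_{c'}r_c=0.$$
Apply $A_{c'}$ in three slots, using disjoint triples for different $c'$ and avoiding slot 1. Every term of class $c'$ vanishes, since at least one of its three slots carries $w_{c'}$. What remains is the sum of $H^l_{c,I}$ over the sets $I$ that avoid all the triples.

Next, let $\Pi$ fix $r_c$ and send the other basis vectors to zero, so that $\Pi w_c=0$. Let $\Pi_i$ denote its action in slot $i$, and put $X=\sum_i\Pi_i$. Then $XH^l_{c,I}=|I|H^l_{c,I}$. The operator $(1-X)(1-X/2)$ extracts $H^l_{c,\emptyset}$, and $(2-X)\Pi_1$ extracts $H^l_{c,\{1\}}$. We have composed a bounded number of operators, each of norm $O(N^{3/2})$. ∎

### B.3 Collapse Maximizes the Moment Polynomial

From now on, write $\kappa=1-e^{-tD}\le\min(1,tD)$.

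**Lemma 4.** *In the binary symmetric model, for all $N\ge n$ and all $P,c,u,t$,*
$$M_{n,N}(a(c,u,t))\le e^{-2tn}M_{n,N}(1,V_+\kappa^2,V_-\kappa^2).$$
*Equality holds at collapse when $u$ is the embedding of class $c$.*

*Proof.* Take $t>0$ and, by symmetry, $c=2$. Then $P_c^-=P_1=w_+Q_1-w_-Q_2$. Put $\rho=1-2\eta$.

**Step 1: reduction to two score values.** Write $z_{u,t}=e^{-t}(1-\kappa Y)$ with $0\le Y\le1$. Let $\theta$ and $\theta'$ be the means of $Y$ under $P_1$ and $P_2$. Its means under $Q_1$ and $Q_2$ are
$$q_1=(1-\eta)\theta+\eta\theta',\qquad q_2=\eta\theta+(1-\eta)\theta'.$$
Since $\operatorname{Var}_{Q_j}Y\le q_j(1-q_j)$, the vector $e^{2t}a(c,u,t)$ is coordinatewise at most
$$a'=\big((1-\kappa\theta)^2,\ \kappa^2w_+^2q_1(1-q_1),\ \kappa^2w_-^2q_2(1-q_2)\big).$$
At collapse it equals $a^\star=(1,V_+\kappa^2,V_-\kappa^2)$. The polynomial $M=M_{n,N}$ is homogeneous with nonnegative coefficients, so it suffices to show that $M(a')\le M(a^\star)$.

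**Step 2: derivatives of $M$.** For $l=k_1+k_2\le n-1$, let $p(k)$ be the term of $\partial_0M$ containing $a_1^{k_1}a_2^{k_2}$. Differentiating gives
$$\partial_jM=\sum_kp(k)\frac{n-l}{N-k_j}\in[0,\partial_0M]\qquad(j=1,2).$$
For fixed $l$, $p(k)$ is proportional to $a_1^{k_1}a_2^{k_2}/(k_1!k_2!(N)_{k_1}(N)_{k_2})$. Thus, for $a_1>0$ and $k_1\ge1$,
$$p(k_1-1,k_2+1)\frac{k_2+1}{N-k_1+1}=\frac{a_2}{a_1}\,p(k)\frac{k_1}{N-k_2}.$$
We also have
$$\frac1{N-k_1}-\frac1{N-k_2}=\frac1{N-l}\Big(\frac{k_1}{N-k_2}-\frac{k_2}{N-k_1}\Big).$$
Combining these identities,
$$\partial_1M-\partial_2M=\Big(1-\frac{a_2}{a_1}\Big)\sum_kp(k)\,\frac{n-l}{N-l}\cdot\frac{k_1}{N-k_2}.\tag{7}$$

Each of the laws Bernoulli$(q_1)$ and Bernoulli$(q_2)$ dominates $\eta/(1-\eta)$ times the other, so the same is true of their variances. Consequently $(\frac\eta{1-\eta})^3a_1\le a_2\le a_1$ at $a'$ and at $a^\star$, and hence on the segment between them. Both fractions in the sum (7) are at most one. In the interior of the segment, therefore,
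$$0\le\partial_1M-\partial_2M\le\mu\,\partial_0M,\qquad \mu=1-\Big(\frac\eta{1-\eta}\Big)^3.$$

**Step 3: the displacement.** Let $\Delta=a'-a^\star$. First, $\Delta_0=-2\kappa\theta+\kappa^2\theta^2\le-\kappa^2\theta$.

Second, $\theta=w_+q_1-w_-q_2$ and $w_+-w_-=1$ give
$$a'_0+a'_1+a'_2=1-2\kappa\theta+\kappa^2\big[\theta+w_+w_-(q_1+q_2-2q_1q_2)\big].$$
Since $(1-2q_1)(1-2q_2)\ge-(q_1-q_2)^2\ge-\rho^2$, we have $q_1+q_2-2q_1q_2\le(1+\rho^2)/2$. Also $w_+w_-(1+\rho^2)/2=V$. Hence $\Delta_0+\Delta_1+\Delta_2\le-\kappa^2\theta$.

Third, concavity gives $q_1(1-q_1)-\eta(1-\eta)\le\rho(q_1-\eta)\le\rho(1-\eta)\theta$. Therefore
$$\mu\max(\Delta_1,0)\le(1-\eta+\eta^2)\kappa^2\theta\le\kappa^2\theta.$$

The derivative of $M$ in direction $\Delta$ is
$$(\partial_0M-\partial_2M)\Delta_0+\partial_2M\,(\Delta_0+\Delta_1+\Delta_2)+(\partial_1M-\partial_2M)\Delta_1.$$
The first two terms sum to at most $-\kappa^2\theta\,\partial_0M$, and the third is at most $\kappa^2\theta\,\partial_0M$. So $M$ does not increase from $a^\star$ to $a'$. ∎

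## C Proofs

### C.1 Proof of Lemma 1

Exactness follows by expanding $P_c$ and $P_c^-$ in terms of the $Q_j$.

Let $\bar S$ be the stated average of an exact de-noiser $S$. Fix a batch, and consider all $P$ supported on its finitely many points. The mean of $\bar S-\hat L_{dn}$ is a polynomial in the masses of $Q_1,\dots,Q_K$, homogeneous of degree $N$ in each $Q_j$. Its coefficients are positive multiples of the values of $\bar S-\hat L_{dn}$.

Since $T$ is invertible, this polynomial vanishes on a relatively open subset of the product of simplices. By homogeneity it vanishes identically, so $\bar S=\hat L_{dn}$ on the chosen batch. Jensen's inequality gives $\operatorname{Var}S\ge\operatorname{Var}\bar S$. ∎

### C.2 Proof of Theorem 1

**An integral bound.** Define
$$W_c(u)=\int_0^\infty\sqrt{\operatorname{Var}Z_c(u,t)}\ \frac{dt}t.$$
Let $V_0=\max_c\|w_c\|_2^2/4$. The vector $a=a(c,u,t)$ satisfies $a_0\le e^{-2t}$ and $\sum_{j\ge1}a_j\le V_0\kappa^2e^{-2t}$. Outside a fixed interval $[t_0,t_1]\subset(0,\infty)$, we have $V_0\kappa^2\le t$. For such $t$, Lemma 2, (6) and the mean value theorem give
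$$\operatorname{Var}Z_c(u,t)=M_{n,N}(a)-a_0^n\le nV_0D^2t^2e^{-nt}.\tag{8}$$
Using (5) inside the interval, we get, uniformly in $P,c,u$,
$$W_c(u)\le O(n^{-1/2})+e^{o(n)}\sup_{t\in[t_0,t_1]}\Gamma_c(u,t)^{n/2}.\tag{9}$$
This also holds with $N-2$ in place of $N$.

**Upper bound.** Reserve two points $X_j,X'_j$ of each label, and compute $Z_c$ from the rest. By (3),
$$S=\frac1K\sum_{c,j,j'}r_{cj}r_{cj'}\int_0^\infty z_{X_j,t}(X'_{j'})\big(1-Z_c(X_j,t)\big)\frac{dt}t$$
is exact. Let $S_1$ be its conditional mean given the reserved points.

Since $|\ell-\log(n+1)|\le2/\tau$, the quantity $S_1-\log(n+1)$ is a uniformly bounded function of $2K$ points. Its symmetrization changes by $O(1/N)$ when one batch member changes. It therefore has variance $O(1/N)$, by the Efron–Stein inequality. Minkowski's inequality bounds $\|S-S_1\|_{L^2}$ by a constant times $\sup_{c,\,u\in\mathcal U}W_c(u)$. Symmetrization contracts $L^2$ and sends $S$ to $\hat L_{dn}$, so
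$$\operatorname{Var}\hat L_{dn}\le O(1/n)+O(1)\sup_{c,\,u\in\mathcal U}W_c(u)^2.\tag{10}$$
Together, (9) and (10) give the upper bound on the rate. If $\Gamma_c(u,t)<1$ for all $t>0$, upper semicontinuity makes its maximum over $\mathcal U\times[t_0,t_1]$ less than one. This gives variance $O(1/n)$.

**A positivity estimate.** Fix $c$. For $1\le l\le n$, define an array in the variables $v_1,\dots,v_l$ by
$$G_l(u,u^+)=(n)_l\,w_c^{\otimes l}\int_0^\infty z_{u,t}(u^+)\,m_c(u,t)^{n-l}\prod_{i=1}^l\big(z_{u,t}(v_i)-1\big)\frac{dt}t.$$
Centering removes any term that does not depend on all the variables. By (3), up to arrays of seminorm zero,
$$H^l_{c,\emptyset}=-\frac1K\iint G_l\,dP_c\,dP_c,\qquad H^{l+1}_{c,\{1\}}(u,\cdot)=-\frac1K\,r_c\otimes F(u),\tag{11}$$
where $F(u)=\int[G_l(u,v)+G_l(v,u)]\,dP_c(v)$. Minkowski's inequality and the proof of Lemma 2 give $\|G_l(u,u^+)\|\le W_c(u)$.

Suppose $\Gamma_c(u_*,t_*)>\gamma>1$. We claim that there are a neighborhood $O$ of $u_*$ and orders $l=l_n\to\infty$ such that, for large $n$ and every probability measure $\nu$,
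$$\Big\|\iint G_l(u,u^+)\,d\nu(u)\,dP_c(u^+)\Big\|^2\ge\nu(O)^2\gamma^n.\tag{12}$$

Let $x$ attain $R_\lambda(a)$ for $a=a(c,u_*,t_*)$. Since $R_\lambda(a)>1\ge a_0$, we have $t_*>0$ and $x_0<1$. Also $a_j>0$ whenever $x_j>0$. Choose the even integers $k_j=2\lfloor nx_j/2\rfloor$ for $j\ge1$, and put $l=\sum_{j\ge1}k_j$ and $k_0=n-l$.

The words of type $k$ contribute the following to the left side of (12):
$$e^{n\Phi_\lambda(x)+o(n)}\iint\big(m_c(u,t)m_c(u',t')\big)^{k_0}\prod_{j\ge1}\big(w_{cj}^2\operatorname{Cov}_{Q_j}(z_{u,t},z_{u',t'})\big)^{k_j}\,d\pi\,d\pi.$$
Here $\pi(du,dt)=(\int z_{u,t}\,dP_c)\,\nu(du)\,dt/t$ is a positive measure. The integrand is nonnegative because $k_1,\dots,k_K$ are even. We may therefore restrict both integrals to $O\times O'$, where $O'$ is a small interval around $t_*$.

Given $\epsilon>0$, continuity lets us choose $O$ and $O'$ so that the integrand there is at least $(1-\epsilon)^n\prod_ja_j^{k_j}$. The mass $\pi(O\times O')$ is at least a positive constant times $\nu(O)$. The contribution is thus at least $\nu(O)^2e^{o(n)}((1-\epsilon)R_\lambda(a))^n$. Taking $\epsilon$ small proves (12).

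**Lower bound.** Let $\Gamma_c^0\ge1$ be the supremum of $\Gamma_c(u,t)$ over $u\in\operatorname{supp}P_c$ and $t\ge0$. Apply (12) with $\nu=P_c$, followed by (11) and Lemmas 2 and 3. This gives
$$\liminf_n\,(1+\operatorname{Var}\hat L_{dn})^{1/n}\ge\Gamma_c^0,$$
which is trivial if $\Gamma_c^0=1$.

It remains to treat anchors from other classes. Suppose $u_*\in\mathcal U$ and $\Gamma_c(u_*,t_*)>\gamma>\Gamma_c^0$. Take $u\in O$ and $u'\in\operatorname{supp}P_c$. Of the four terms in $F(u)-F(u')$, one has seminorm at least $\gamma^{n/2}$, by (12) with $\nu=\delta_u$. The other three have anchors in $\operatorname{supp}P_c$, so (9) bounds each by $e^{o(n)}(\Gamma_c^0)^{n/2}$. Hence $\|F(u)-F(u')\|\ge\gamma^{n/2}/2$ for large $n$.

Choose $j$ with $r_{cj}\neq0$. Keeping only the words that begin with $j$,
$$\|H^{l+1}_{c,\{1\}}\|^2\ge\frac{r_{cj}^2}{2K^2(l+1)N}\iint\|F(u)-F(u')\|^2\,dQ_j(u)\,dQ_j(u').$$
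Both $O$ and $\operatorname{supp}P_c$ have positive $Q_j$-measure, so the right side is at least $\gamma^ne^{-o(n)}$. Lemmas 2 and 3 transfer this bound to the variance. Letting $\gamma$ increase to $\Gamma_c(u_*,t_*)$ completes the proof. ∎

### C.3 Proof of Theorem 2

We begin with part 4. Put $\sigma=\lambda^{-1}\sum_{j\ge1}a_j$ and suppose $\sigma<1$. In the definition of $R_\lambda(1,a_1,\dots,a_K)$, take $x_j=a_j/\lambda$ for $j\ge1$. Since $\lambda h(x/\lambda)\le x\log(\lambda/x)+x$,
$$\log R_\lambda(1,a_1,\dots,a_K)\ge-\sigma-2(1-\sigma)\log(1-\sigma)\ge\sigma-2\sigma^2.\tag{13}$$
By (6), the left side is at most $\sigma$, for any $\sigma$. Substituting $\sigma=V(1-e^{-y})^2/\lambda$ gives the upper bound in part 4, and the lower bound when $V/\lambda<\frac12$.

For every $y>0$, the choice $x=(1-\epsilon,\epsilon,0)$ gives $\psi(y)\ge\epsilon\log(1/\epsilon)-O(\epsilon)>0$. Thus $0<\Lambda<\infty$, which also covers the lower bound when $V/\lambda\ge\frac12$.

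Part 1 follows from Lemma 4 and (5).

If $\tau>\tau_\star$, then $D\Lambda<1$, and $\Gamma_c(u,t)\le e^{-2t(1-D\Lambda)}$ for every $P$. Now (9) and (10) give part 2.

If $\tau<\tau_\star$, then $D\Lambda>1$, so $E>0$. By part 1, the supremum in Theorem 1 equals $e^E$ at collapse. With Lemma 1, this gives part 3. ∎

### C.4 Proofs for Section 4.2

**Proof of Proposition 1.** Write $s_+=s(u,u^+)$ and $s_i=s(u,v_i)$. By symmetry in the negatives, $\dot\ell$ has the same mean as
$$n\Big(\frac{\dot s_1}{s_1}-\frac{\dot s_+}{s_+}\Big)s_1\int_0^\infty e^{-t(s_++s_1)}\prod_{i=2}^nz_{u,t}(v_i)\,dt.$$
This kernel is bounded uniformly in $n$. Repeat the proof of (10), reserving three points per label and estimating $m_c^{n-1}$ by $Z_c$. The quantity $W_c$ is replaced by $n\int_0^\infty\sqrt{\operatorname{Var}Z_c}\,dt$. By (8), the part outside $[t_0,t_1]$ is $O(n^{-1/2})$. For $\tau>\tau_\star$, the remaining part is exponentially small, uniformly. This proves the first claim.

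Now let $\tau<\tau_\star$. Put the classes at two points $u,u'$ at an angle slightly below $\pi$, with tangent vectors that change the angle. Then $D'=s(u,u)/s(u,u')-1$ satisfies $D'\Lambda>1$ and $\dot D'\ne0$. If the anchor, the positive and exactly $J$ negatives lie at $u$, then
$$\ell=\log\frac{n+1+D'(J+1)}{1+D'},\qquad \dot\ell=\text{const}-\frac{(n+1)\dot D'}{D'}\int_0^\infty e^{-t(n+1+D'(J+1))}\,dt.$$
So the array $H^l_{c,\emptyset}$ for $\dot\ell$ has the form in (11), with scores $1$ and $1+D'$, and with a nonzero constant multiple of $(n+1)\,dt$ in place of $dt/t$. The proof of (12) applies with rate $e^{\psi(tD')-2t}$, which exceeds one for some $t$. Lemmas 1–3, applied to $\dot\ell$, give the second claim. ∎

**Proof of Theorem 3, part 1.** We have $0\le\ell_{tail}\le e^{-(n+1)\bar t}/((n+1)\bar t)$, which bounds the bias. The proof of (10) applies to $\hat L_{cut}$, with the integral $W_c$ restricted to $t\le\bar t$. On that range, $\psi(tD)\le Vt^2D^2/\lambda\le t$, so $\Gamma_c(u,t)\le e^{-t}$. The variance is therefore $O(1/n)$, uniformly in $P$.

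**Part 2.** Let the collapsed embedding use the points $\pm u$. Consider
$$P_2=\delta_u,\qquad P_1=(1-\theta)\delta_{-u}+\theta\delta_u,\qquad 0\le\theta\le1/D.$$
Let $L(\theta)$ be the clean loss and $A(\theta)$ the mean of the de-noiser. Both are polynomials. Put
$$\mathcal I=\frac{(1-\eta)^2+\eta^2}{\eta(1-\eta)},\qquad B=\frac{N\mathcal I}{D^2},\qquad k=\lceil27B\rceil.$$
For $\eta\le\frac14$, we have $\mathcal IV\le\frac{25}{16}$ and $V<\frac12$. The hypothesis $VD\ge200\lambda$ then gives $D\ge400$, and $Dk\le n/4$ for large $n$.

*The clean loss has a large $k$th derivative.* Up to a quadratic in $\theta$, $L(\theta)=\frac12\mathbb E\,g(J)$, where $g(j)=\log(n+1+D+Dj)$ and $J\sim\mathrm{Bin}(n,\theta)$. Writing $\Delta^k$ for the $k$th forward difference,
$$\frac{L^{(k)}(\theta)}{k!}=\frac12\binom nk\,\mathbb E\,\Delta^kg(J'),\qquad J'\sim\mathrm{Bin}(n-k,\theta).$$
The differences $\Delta^kg(j)$ all have the same sign, and magnitude at least $(k-1)!\,D^k(n+1+D+Dj+Dk)^{-k}$. Since $\mathbb E[DJ']\le n$, Jensen's inequality gives
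$$\frac{|L^{(k)}(\theta)|}{k!}\ge\frac1{2k}\Big(\frac{D(n-k)}{2n+1+D+Dk}\Big)^k\ge\frac1{2k}\Big(\frac{2D}5\Big)^k.$$

*A stable de-noiser does not.* We have $Q_1(\{u\})=\eta+(1-\eta)\theta$ and $Q_2(\{u\})=1-\eta+\eta\theta$. The batch likelihood ratio against $\theta=0$ is a polynomial in $\theta$. For complex $\theta$, it has mean one and second absolute moment at most $e^{N\mathcal I|\theta|^2}$. By Cauchy–Schwarz and the variance hypothesis,
$$|A(\theta)-A(0)|\le e^{N\mathcal I|\theta|^2/2+o(n)}.$$
Cauchy's estimate on circles of radius $5/D$ gives $|A^{(k)}|/k!\le e^{18B+o(n)}(D/5)^k$ on $[0,1/D]$.

*Comparison.* Since $2^k\ge e^{18.7B}$ and $B=\Theta(n)$, for large $n$ we have
$$\frac{|(L-A)^{(k)}|}{k!}\ge\frac1{4k}\Big(\frac{2D}5\Big)^k\quad\text{on }[0,1/D].$$
We use a classical inequality: if $|\varphi^{(k)}|/k!\ge\beta$ on an interval of length $\xi$, then $\max|\varphi|\ge2\beta(\xi/4)^k$ there. It follows by taking the divided difference at the $k+1$ Chebyshev extrema. The worst-case bias is therefore at least $10^{-k}/(2k)$. This exceeds $e^{-100n\bar t}$ for large $n$, because $27\cdot\frac{25}{16}\log10<98$.

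**Part 3.** Let $Y=U[\ell_{tail}]$, computed on an independent batch with $N'=2+\lceil n\max(1,VD)\rceil$ points per label. By Lemma 4, (6) and $\kappa^2\le tD$,
$$M_{n,N'-2}(a(c,u,t))\le e^{-2tn}(1+t)^n\le e^{-tn}.$$
Reserving two points per label and applying Minkowski's inequality as before,
$$\mathbb EY^2\le O(1)\Big(\int_{\bar t}^\infty e^{-nt/2}\frac{dt}t\Big)^2=O(e^{-n\bar t}).$$
With probability $p=e^{-n\bar t/2}$, draw the second batch and return $\hat L_{cut}-Y/p$. Otherwise return $\hat L_{cut}$. The mean is exactly $L_n(P)$. The variance is at most $O(1/n)+\mathbb EY^2/p=O(1/n)$. The expected number of points per label is $N+pN'=N+o(1)$. ∎
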